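\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\atom}[1]{\underline{#1}}
\newcommand{\head}[1]{\mathit{head}(#1)}
\newcommand{\body}[1]{\mathit{body}(#1)}
\newcommand{\R}{\mathcal{R}}
\newcommand{\insX}{\mathbf{X}}
\newcommand{\insY}{\mathbf{Y}}
\newcommand{\insZ}{\mathbf{Z}}
\newcommand{\TR}{\textsf{TGD-rewrite}}
\newcommand{\TP}{\textsf{TGD-prune}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\textbf{Ontological Query Rewriting:\\ A Short Proof of Soundness and Completeness}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm \TR{} of Gottlob, Orsi and Pieris compiles a Boolean
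conjunctive query and a finite set of tuple-generating dependencies (TGDs),
put in a standard normal form, into a possibly infinite union of conjunctive
queries. It combines a rewriting step with a restricted factorization step,
tried on every eligible set of atoms. We give a short, self-contained proof of
their theorem that this union is sound and complete for arbitrary TGDs. The
original proof constructs a sequence of factorizations that unblocks a
rewriting step. We avoid this construction: among the generated queries that
hold after a chase step we take one with the fewest atoms, and observe that it
cannot be blocked. The same argument covers a variant that drops redundant
atoms, discards a query when a stored query of no greater size subsumes it,
and outputs everything it stores. For TGDs in normal form, this variant
terminates exactly when a finite rewriting exists.
\end{abstract}

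\section{Introduction}\label{sec:introduction}

Our subject is the correctness of query rewriting under ontological
constraints. We begin by recalling the problem and the theorem to be proved,
and then explain the idea of the proof on a small example.

\paragraph{Ontological Queries.}
Let $D$ be a database and $\Sigma$ an ontology given by tuple-generating
dependencies (TGDs). A Boolean conjunctive query (BCQ) $q$ is entailed, written
$D \cup \Sigma \models q$, if it is true in every extension of $D$ that
satisfies $\Sigma$. The \emph{chase} builds one such extension by adding the
atoms that the TGDs demand, with fresh nulls standing for unknown values.

\paragraph{Query Rewriting.}
One can also leave the data untouched and apply the TGDs backwards to the
query. The algorithm \TR{} of Gottlob, Orsi and Pieris~\cite{GOP11} does so
with two operations. \emph{Rewriting} replaces query atoms that match the head
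of a TGD by its body. \emph{Factorization} merges query atoms, and is permitted
only in a narrowly defined situation. The central result
of~\cite[Theorem~6]{GOP11} is that the resulting union of queries $q_\Sigma$
satisfies
\[
D \models q_\Sigma \quad\text{iff}\quad D \cup \Sigma \models q .
\]
The difficulty lies in showing that so few factorizations are enough.

To see why any are needed, take the TGD and the query
\[
\begin{array}{rcl}
\sigma &:& \mathit{employee}(X) \rightarrow \exists Y\, \mathit{works\_in}(X,Y),\\[2pt]
q &:& \mathit{works\_in}(A,V),\ \mathit{works\_in}(B,V),\ \mathit{employee}(A),\ \mathit{manager}(B).
\end{array}
\]
On $D = \{\mathit{employee}(\mathit{ann}), \mathit{manager}(\mathit{ann})\}$,
the chase adds $\mathit{works\_in}(\mathit{ann},z)$, and this makes $q$ true.
The algorithm may not rewrite $q$ with $\sigma$, because the join variable $V$
sits at the existential position. However, $V$ is matched to the fresh null
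$z$, which occurs only once. Both atoms containing $V$ are therefore matched to
the same fact, and factorizing them gives a query that is still true:
\[
q_1 \ :\ \mathit{works\_in}(A,V),\ \mathit{employee}(A),\ \mathit{manager}(A).
\]
Now $\sigma$ applies and yields
$q_2 : \mathit{employee}(A), \mathit{manager}(A)$, which holds in $D$.

The point is that $q_1$ has \emph{fewer atoms} than $q$. In general, whatever
blocks the rewriting step supplies a smaller generated query that is still
true. A smallest true query is therefore never blocked.

\paragraph{Contributions and Roadmap.}
Section~\ref{sec:related} discusses earlier proofs, and
Section~\ref{sec:preliminaries} fixes notation. In Section~\ref{sec:main} we
prove the above equivalence for every finite set of TGDs, including the
reduction to the normal form on which the algorithm operates. As in the
original proof, every factorizable set of atoms is tried. If the algorithm does
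not halt, $q_\Sigma$ is the union that it enumerates. The only outside fact used
is the existence of most general unifiers. In Section~\ref{sec:optimization} we
reuse the argument for a pruned variant which, for TGDs in normal form,
terminates iff a finite rewriting exists. That section also gives
counterexamples to two further statements of~\cite{GOP11}, on termination and
on atom elimination, neither of which affects the main theorem.
Section~\ref{sec:future} lists some open directions.

\section{Rewriting in Ontology Based Data Access}\label{sec:related}

Calvanese et al.~\cite{CDLLR07} combined rewriting with the merging of query
atoms for the DL-Lite family. Their algorithm merges any two atoms that unify,
which produces many superfluous queries.

Gottlob et al.~\cite{GOP11} restricted the merging and allowed arbitrary TGDs.
Their algorithm was later developed into \textsf{XRewrite}~\cite{GOP14}. The
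completeness proof of~\cite{GOP11} undoes the chase one step at a time, and we
keep this outline. Its core is Claim~5 of that paper. The query atoms matched
to the last chase atom are partitioned into blocks, and the blocks are
factorized in turn, while two sequences of substitutions keep track of the
match. One must check that each block is still factorizable when its turn
comes, and that the TGD is applicable at the end. Our proof has no partition
and no sequence of factorizations, so both checks disappear. It only ever
examines a single step applied to a single query.

Salvat and Mugnier~\cite{SM96}, Baget et al.~\cite{BLMS11} and K\"onig et
al.~\cite{KLMT15} work with \emph{piece-unifiers}, which merge atoms and
rewrite them in one operation. This is a different calculus. To obtain the
theorem on \TR{} from its completeness, one still has to simulate a
piece-unifier by permitted factorizations and a rewriting step, which is
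essentially the task of Claim~5. K\"onig et al.\ carry out a comparable
decomposition into a sequence of steps to show that single-piece unifiers
suffice.

Marnette~\cite[Theorem~1]{Mar12} sketched the shortest completeness argument
for TGD rewriting that we know. It is short because his calculus may apply an
\emph{arbitrary} substitution to a query, so the query can simply be replaced
by its image in the chase. \TR{} is designed to forbid such steps, and its
completeness does not follow. Our proof reaches the restricted calculus at the
cost of one further paragraph.

Finally, we borrow from resolution theorem proving. Factoring, and lifting
through most general unifiers, go back to Robinson~\cite{Rob65}. Disposing of
factoring by means of a minimal counterexample is familiar from the
completeness proofs of Bachmair and Ganzinger~\cite{BG01}. What we add is the
observation that, for one chase step, minimizing just the number of atoms
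enforces the applicability condition of \TR.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Databases, Queries and Unifiers}

A \emph{term} is a constant, a null or a variable, and there are infinitely
many of each kind. An \emph{atom} over a schema $\R$ is an expression
$r(t_1,\ldots,t_n)$, where $r \in \R$ has arity $n$ and the $t_i$ are terms.
The term $t_i$ is at \emph{position} $r[i]$. An \emph{instance} is a set of
atoms without variables, and a \emph{database} is a finite instance. A
\emph{substitution} is a map on terms that fixes constants and nulls.

We identify a BCQ $p$ with its body, a finite set of atoms without nulls, and
write $|p|$ for its number of atoms. A variable is \emph{shared} in $p$ if it
has at least two occurrences in $p$. We write $I \models p$ if
$h(p) \subseteq I$ for some substitution $h$. For a set $Q$ of BCQs,
$I \models Q$ means that $I \models p$ for some $p \in Q$.

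A substitution $h$ \emph{unifies} a set $U$ of atoms if $h(U)$ is a single
atom. If a finite set $U$ without nulls has a unifier, then it has a \emph{most
general unifier} (MGU) $\gamma_U$, meaning that every unifier $h$ of $U$ can be
written as $\theta \circ \gamma_U$~\cite{Rob65}. The MGU introduces no nulls
and no new constants. Since $\theta(\gamma_U(p)) = h(p)$, we have the following
\emph{lifting} property:
\begin{equation}\label{eq:lift}
\text{if $h$ unifies $U$ and $h(p) \subseteq I$, then $I \models \gamma_U(p)$.}
\end{equation}

\subsection{Tuple-Generating Dependencies}

A TGD $\sigma$ has the form
$\phi(\insX,\insY) \rightarrow \exists \insZ\, \psi(\insX,\insZ)$. Here
$\body{\sigma} = \phi$ and $\head{\sigma} = \psi$ are finite sets of atoms
without nulls, and $\insX$ lists their common variables. An instance $I$
\emph{satisfies} $\sigma$ if every substitution that maps $\phi$ into $I$ can
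be redefined on $\insZ$ so that it maps $\psi$ into $I$. Sets $\Sigma$ of TGDs
are always finite. A \emph{model} of $D \cup \Sigma$ is an instance that
contains $D$ and satisfies $\Sigma$, and $D \cup \Sigma \models q$ means that
$q$ holds in every model.

\subsection{The TGD Chase}

Suppose that $\mu(\body{\sigma}) \subseteq I$, and that $\mu$ sends the
existential variables of $\sigma$ to distinct nulls not occurring in $I$.
Passing from $I$ to $I \cup \mu(\head{\sigma})$ is a \emph{chase step}. Start
from $I_0 = D$ and process the matches of TGD bodies in order of appearance.
This gives a finite or infinite sequence $I_0 \subseteq I_1 \subseteq \cdots$
of chase steps in which every match is eventually processed, so its union is a
model of $D \cup \Sigma$. As a BCQ has finitely many atoms,
\begin{equation}\label{eq:chase}
\text{if $D \cup \Sigma \models q$, then $I_n \models q$ for some $n$.}
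\end{equation}
We need nothing else about the chase, not even that it is a universal model.

\section{Rewriting under Arbitrary TGDs}\label{sec:main}

A TGD is in \emph{normal form} if its head is a single atom containing at most
one occurrence of an existential variable. The following reduction is standard
(cf.~\cite[Lemmas~1 and~2]{GOP11}), and we include a proof.

\begin{lemma}\label{lem:normal}
From a set $\Sigma$ of TGDs over $\R$ one can construct a set $\Sigma'$ in
normal form such that $D \cup \Sigma \models q$ iff
$D \cup \Sigma' \models q$, for all databases $D$ and BCQs $q$ over $\R$.
\end{lemma}

\begin{proof}
Replace each TGD
$\phi(\insX,\insY) \rightarrow \exists Z_1 \ldots \exists Z_m\, \psi(\insX,\insZ)$
by the following ones, where $r_0,\ldots,r_m$ are new predicates:
\[
\begin{array}{rcll}
\phi(\insX,\insY) &\rightarrow& r_0(\insX),\\
r_{j-1}(\insX,Z_1,\ldots,Z_{j-1}) &\rightarrow& \exists Z_j\, r_j(\insX,Z_1,\ldots,Z_j) & (1 \le j \le m),\\
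r_m(\insX,\insZ) &\rightarrow& \atom{b} & (\atom{b} \in \psi).
\end{array}
\]
Every model of $D \cup \Sigma'$ satisfies $\Sigma$. Conversely, a model $I$ of
$D \cup \Sigma$ over $\R$ becomes a model of $D \cup \Sigma'$ once we add the
atoms $r_j(\mathbf{x},z_1,\ldots,z_j)$, $0 \le j \le m$, for all
$\mathbf{x},\mathbf{z}$ with $\psi(\mathbf{x},\mathbf{z}) \subseteq I$. The
added atoms do not affect $q$.
\end{proof}

From now on TGDs are in normal form, and $\pi_\sigma$ is the position of the
existential variable in $\head{\sigma}$, if there is one. The variables of a
TGD are always renamed apart from those of the query at hand. The two steps
of~\cite{GOP11} are as follows.

\begin{definition}[Applicability]
A TGD $\sigma$ is \emph{applicable} to a nonempty subset $A$ of a BCQ $p$ if
$U = A \cup \{\head{\sigma}\}$ has a unifier and, in case $\sigma$ has an
existential variable, no atom of $A$ has a constant or a shared variable of $p$
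at $\pi_\sigma$. The \emph{rewriting step} then produces
$\gamma_U\big((p \setminus A) \cup \body{\sigma}\big)$.
\end{definition}

\begin{definition}[Factorizability]
Let $\sigma$ have an existential variable. A subset $S$ of a BCQ $p$ is
\emph{factorizable} w.r.t.\ $\sigma$ if $|S| \ge 2$, $S$ has a unifier, and
some variable occurs at $\pi_\sigma$ in every atom of $S$ and nowhere else in
$p$. The \emph{factorization step} then produces $\gamma_S(p)$.
\end{definition}

Factorization merges at least two atoms, so $|\gamma_S(p)| < |p|$.
Algorithm~\ref{alg:rewrite} applies both steps exhaustively, and uses labels to
keep the results of factorization out of its output.

\begin{algorithm}[ht]
\caption{The algorithm \TR{} of~\cite{GOP11}\label{alg:rewrite}}
\small
\KwIn{a BCQ $q$ and a set $\Sigma$ of TGDs in normal form}
store $q$ with label $1$\;
\Repeat{\textup{a round stores nothing}}{
  \ForEach{\textup{query $p$ stored before this round, and each $\sigma \in \Sigma$}}{
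    \ForEach{\textup{$S \subseteq p$ that is factorizable w.r.t.\ $\sigma$}}{
      store the result with label $0$, unless a renaming of it is already stored\;
    }
    \ForEach{\textup{$A \subseteq p$ to which $\sigma$ is applicable}}{
      store the result with label $1$, unless a renaming of it is already stored with label $1$\;
    }
  }
}
\Return{\textup{the queries with label $1$}}
\end{algorithm}

The pseudocode of~\cite{GOP11} says that a factorizable set is selected, and
the proof given there uses whichever set it needs. We therefore let $S$ range
over all such sets. The next example shows that this reading is forced.

\begin{example}[Fixed selection]
Take $u(X) \rightarrow \exists Y\, t(X,Y)$ and the query
\[
t(A,V),\ t(B,V),\ s_1(A),\ s_2(B),\ t(C,W),\ t(E,W),\ s_3(C),\ s_4(E).
\]
The only steps available are the factorizations on $V$ and on $W$. If only the
first is performed, every further query asks for a common element of $s_1$ and
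$s_2$. The database $\{t(1,0), t(2,0), s_1(1), s_2(2), u(3), s_3(3), s_4(3)\}$
then satisfies no generated query, although together with the TGD it entails
the input. The other choice fails symmetrically.
\end{example}

Let $Q$ be the set of all queries that are ever stored, and let
$q_\Sigma \subseteq Q$ consist of those stored with label $1$. Both sets are
defined whether or not the algorithm halts. Each round is finite, so $Q$ is
closed under both steps, up to renaming. A query with label $0$ is the image of
an earlier stored query under a substitution, and hence, going back, the image
of a query with label $1$. Thus, for every instance $I$,
\begin{equation}\label{eq:labels}
I \models Q \quad\text{iff}\quad I \models q_\Sigma .
\end{equation}

The theorem rests on two lemmas, each about a single step. The first gives
soundness.

\begin{lemma}\label{lem:sound}
Let $I$ satisfy $\Sigma$, and let $p'$ be produced from $p$ by a factorization
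or rewriting step. If $I \models p'$, then $I \models p$.
\end{lemma}

\begin{proof}
Let $h(p') \subseteq I$, and put $g = h \circ \gamma$, where $\gamma$ is the
MGU used in the step. For a factorization, $g(p) \subseteq I$.

For a rewriting of $A$ with $\sigma$, the substitution $g$ maps
$p \setminus A$ and $\body{\sigma}$ into $I$, and sends every atom of $A$ to
$g(\head{\sigma})$. If $\sigma$ has no existential variable, this atom is in
$I$ and we are done. Otherwise it is in $I$ once its term at $\pi_\sigma$ is
replaced by a suitable value $e$. The terms at $\pi_\sigma$ in $A$ are
variables that occur only once in $p$. Redefining $g$ to be $e$ on these
variables therefore maps all of $p$ into $I$.
\end{proof}

The second lemma gives completeness. It says that a chase step cannot turn $Q$
from false to true.

\begin{lemma}\label{lem:complete}
Let $J$ be obtained from $I$ by a chase step with a TGD $\sigma \in \Sigma$.
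If $J \models Q$, then $I \models Q$.
\end{lemma}

\begin{proof}
Write $J = I \cup \{\atom{a}\}$, where $\mu(\body{\sigma}) \subseteq I$ and
$\atom{a} = \mu(\head{\sigma})$. Among the queries of $Q$ that hold in $J$,
\emph{choose $p$ with the fewest atoms}, and let $h(p) \subseteq J$. Since $p$
and $\sigma$ have no common variable, we may take $h$ to agree with $\mu$ on
the variables of $\sigma$. Let $A$ be the set of atoms of $p$ that $h$ sends to
$\atom{a}$. If $A = \emptyset$, then $I \models p$. Otherwise $h$ unifies
$A \cup \{\head{\sigma}\}$ and maps $(p \setminus A) \cup \body{\sigma}$ into
$I$. So, provided that $\sigma$ is applicable to $A$, the rewriting step
produces a query of $Q$ that holds in $I$, by~\eqref{eq:lift}.

Suppose that $\sigma$ is not applicable to $A$. Then some atom of $A$ has at
$\pi_\sigma$ a term $V$ that is a constant or a shared variable. Now $h(V)$ is
the fresh null, whose only occurrence in $J$ is at $\pi_\sigma$ in $\atom{a}$.
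Hence $V$ is a shared variable, and all its occurrences in $p$ are at
$\pi_\sigma$ in atoms of $A$. The set $S$ of atoms containing $V$ thus has at
least two elements, is unified by $h$, and is factorizable w.r.t.\ $\sigma$.
The query $\gamma_S(p)$ is in $Q$, holds in $J$ by~\eqref{eq:lift}, and has
fewer atoms than $p$. This contradicts the choice of $p$.
\end{proof}

The theorem of Gottlob, Orsi and Pieris follows at once.

\begin{theorem}\label{the:main}
Let $q$ be a BCQ, $D$ a database and $\Sigma$ a finite set of TGDs, all over a
schema $\R$. Let $q_\Sigma$ be the possibly infinite union generated by \TR{}
from $q$ and $\Sigma$, after normalizing $\Sigma$ if necessary. Then
$D \models q_\Sigma$ iff $D \cup \Sigma \models q$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:normal} we may assume that $\Sigma$ is in normal form, and
by~\eqref{eq:labels} we may replace $q_\Sigma$ by $Q$.

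($\Rightarrow$) A query of $Q$ that holds in $D$ holds in every model $I$ of
$D \cup \Sigma$. Applying Lemma~\ref{lem:sound} back along the steps that
produced it gives $I \models q$.

($\Leftarrow$) By~\eqref{eq:chase}, $I_n \models q$ for some $n$, and so
$I_n \models Q$. Applying Lemma~\ref{lem:complete} $n$ times gives
$D \models Q$.
\end{proof}

\section{Rewriting Optimization}\label{sec:optimization}

The proof of Lemma~\ref{lem:complete} asks little of the two queries that it
looks up in $Q$. Each could be replaced by a query that is at least as general
and no larger. This suggests the following relation, a form of the
length-restricted subsumption used in resolution~\cite{Lov78}.

\begin{definition}[Domination]
A BCQ $p$ \emph{maps to} $p'$ if $\theta(p) \subseteq p'$ for some substitution
$\theta$. It \emph{dominates} $p'$ if, in addition, $|p| \le |p'|$.
\end{definition}

Domination is transitive, and every subset of a query dominates that query. Fix
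a computable \emph{elimination} function that assigns to each BCQ $p$ a subset
$e(p) \subseteq p$, such that $I \models e(p)$ implies $I \models p$ whenever
$I$ satisfies $\Sigma$. The choice $e(p) = p$ is allowed.

The algorithm \TP{} is Algorithm~\ref{alg:rewrite} without labels. It first
stores $e(q)$. When a step produces $p'$, it stores $e(p')$ unless a stored
query dominates $e(p')$. Its output is the set of all stored queries.

A \emph{finite rewriting} of $q$ w.r.t.\ $\Sigma$ is a finite set $F$ of BCQs
such that $D \models F$ iff $D \cup \Sigma \models q$, for all databases $D$
over the schema of $q$ and $\Sigma$. Part~(ii) below adapts the termination
arguments of~\cite[Theorem~3]{Mar12} and~\cite[Property~2]{KLMT15}.

\begin{theorem}\label{the:prune}
Let $q$ be a BCQ, $\Sigma$ a finite set of TGDs in normal form, and $Q$ the set
of queries ever stored by \TP. Then:
\begin{enumerate}
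\item[(i)] $D \models Q$ iff $D \cup \Sigma \models q$, for every database $D$;
\item[(ii)] \TP{} terminates iff $q$ has a finite rewriting w.r.t.\ $\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Soundness follows as before from Lemma~\ref{lem:sound} and the condition on
$e$. For completeness, note that some member of $Q$ dominates $q$, and that the
result of any step on a member of $Q$ is dominated by a member of $Q$. A
dominating query holds wherever the dominated one does, and is no larger. Hence
the proofs of Lemma~\ref{lem:complete} and Theorem~\ref{the:main} apply, with
dominating queries in place of the results of the steps.

(ii) If the algorithm terminates, then $Q$ is a finite rewriting by~(i).
Conversely, let $F$ be a finite rewriting, so that $F$ and $Q$ hold in the same
databases. Freezing the variables of a query into distinct fresh constants
gives a database in which that query holds. It follows that for each $f \in F$
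some $p_f \in Q$ maps to $f$, and that for each $p \in Q$ some $f \in F$ maps
to $p$. Let $N$ be the largest size of the finitely many queries $p_f$, and
consider a query $p$ stored after all of them. Some $p_f$ maps to $p$ but does
not dominate it, so $|p| < N$. Up to renaming, there are finitely many such
queries over the predicates and constants of $q$ and $\Sigma$. No two stored
queries are renamings of each other, so $Q$ is finite.
\end{proof}

Every BCQ has a finite rewriting w.r.t.\ a linear, sticky or sticky-join set of
TGDs~\cite{CGL12,CGP12}. Thus \TP{} terminates on all such sets in normal form.
The next two examples explain why we added pruning and removed the labels.

\begin{example}[Loss of termination]
The TGD $r(X), s(Y) \rightarrow r(X)$ is sticky, since it has no repeated body
variable. From the query $r(A)$, \TR{} generates
$r(A), s(Y_1), \ldots, s(Y_n)$ for every $n$, and no two of these queries are
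renamings of each other. So the termination claim of~\cite[Theorem~7]{GOP11}
needs a stronger duplicate test than renaming. \TP{} stops after one round.
\end{example}

\begin{example}[Loss of completeness]
The algorithm $\TR^{\star}$ of~\cite{GOP11} eliminates atoms but keeps the
labels. Run it on the example of Section~\ref{sec:introduction}. No atom of $q$
can be eliminated, and the only step available is the factorization to $q_1$.
In $q_1$ the atom $\mathit{works\_in}(A,V)$ is implied by
$\mathit{employee}(A)$ and is eliminated, so $q_2$ is stored with label $0$. No
further step applies, and the output is $\{q\}$, which is false in $D$ although
$D \cup \{\sigma\} \models q$. Thus~\cite[Theorem~10]{GOP11} fails as printed.
Elimination destroys~\eqref{eq:labels}, which is why \TP{} outputs every stored
query.
\end{example}

\section{Future Work}\label{sec:future}

Lemma~\ref{lem:complete} uses the normal form through the fact that a fresh
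null has a single occurrence. It would be useful to know which restricted
factorization steps admit the same argument for heads with several atoms. We
have also not measured how much domination reduces the size of rewritings in
practice. Finally, the proof seems well suited to machine checking, for
instance on top of Gerlach's Lean library for the chase~\cite{Ger26}.

\begin{thebibliography}{99}
\small

\bibitem{BG01}
L.~Bachmair and H.~Ganzinger.
Resolution theorem proving.
In \emph{Handbook of Automated Reasoning}, vol.~I. Elsevier and MIT Press, 2001.

\bibitem{BLMS11}
J.-F.~Baget, M.~Lecl\`ere, M.-L.~Mugnier, and E.~Salvat.
On rules with existential variables: Walking the decidability line.
\emph{Artificial Intelligence}, 175(9--10):1620--1654, 2011.

\bibitem{CGL12}
A.~Cal\`i, G.~Gottlob, and T.~Lukasiewicz.
A general Datalog-based framework for tractable query answering over ontologies.
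\emph{Journal of Web Semantics}, 14:57--83, 2012.

\bibitem{CGP12}
A.~Cal\`i, G.~Gottlob, and A.~Pieris.
Towards more expressive ontology languages: The query answering problem.
\emph{Artificial Intelligence}, 193:87--128, 2012.

\bibitem{CDLLR07}
D.~Calvanese, G.~De~Giacomo, D.~Lembo, M.~Lenzerini, and R.~Rosati.
Tractable reasoning and efficient query answering in description logics: The DL-Lite family.
\emph{Journal of Automated Reasoning}, 39(3):385--429, 2007.

\bibitem{Ger26}
L.~Gerlach.
The chase in Lean -- Crafting a formal library for existential rule research.
arXiv:2604.22531, 2026.

\bibitem{GOP11}
G.~Gottlob, G.~Orsi, and A.~Pieris.
Ontological queries: Rewriting and optimization (extended version).
arXiv:1112.0343, 2011.

\bibitem{GOP14}
G.~Gottlob, G.~Orsi, and A.~Pieris.
Query rewriting and optimization for ontological databases.
\emph{ACM Transactions on Database Systems}, 39(3), 2014. arXiv:1405.2848.

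\bibitem{KLMT15}
M.~K\"onig, M.~Lecl\`ere, M.-L.~Mugnier, and M.~Thomazo.
Sound, complete and minimal UCQ-rewriting for existential rules.
\emph{Semantic Web}, 6(5):451--475, 2015. Numbering as in arXiv:1311.3198.

\bibitem{Lov78}
D.~W.~Loveland.
\emph{Automated Theorem Proving: A Logical Basis}.
North-Holland, 1978.

\bibitem{Mar12}
B.~Marnette.
Resolution and Datalog rewriting under value invention and equality constraints.
arXiv:1212.0254, 2012.

\bibitem{Rob65}
J.~A.~Robinson.
A machine-oriented logic based on the resolution principle.
\emph{Journal of the ACM}, 12(1):23--41, 1965.

\bibitem{SM96}
E.~Salvat and M.-L.~Mugnier.
Sound and complete forward and backward chainings of graph rules.
In \emph{Proc.\ ICCS}, 1996.

\end{thebibliography}

\end{document}
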